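# Quadratic Exponents for the Lexicographic Dual Benson Algorithm on Multiobjective Spanning Trees under Greedy, Sweep and Queue Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bökler and Mutzel proved that their lexicographic dual Benson algorithm lists the extreme nondominated points of a spanning tree instance with $m$ edges in polynomial time for each fixed number $d$ of objectives. The exponent of their bound is quadratic in $d$, although the upper image has only $m^{\mathcal O(d)}$ faces. We show that for several vertex selection rules this growth is real. For fixed $d\ge4$, an intermediate polyhedron can have $\Omega(m^{(d-2)\lfloor d/2\rfloor})$ vertices if the algorithm cuts off the vertex of largest gap, the lexicographically smallest vertex, or the highest or lowest vertex. This holds for every exact weighted-sum oracle, and already for the unconstrained problem on $m$ items, where $\mathcal O(m^{(d-1)\lfloor d/2\rfloor})$ is an upper bound. For the lexicographic oracle and $d\ge 8$, a second construction gives $m^{d^2/32-\mathcal O(d)}$ vertices when the oldest vertex is processed first. We do not prove a lower bound for all selection rules.

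## 1 Introduction

A combinatorial optimization problem with $d$ objectives usually has many incomparable optimal values. Its *upper image* is the convex hull of the cost vectors of its solutions plus the nonnegative orthant. The vertices of this polyhedron are the *extreme nondominated points*. Throughout, $d$ is fixed and $k:=\lfloor d/2\rfloor$.

The dual variant of Benson's algorithm [7] finds these points with an oracle for weighted sums of the objectives. The points found so far define an *intermediate polyhedron*, whose vertices are the candidates for the next weight vector. Bökler and Mutzel [3] introduced a lexicographic version, in which every point found is extreme. For $v$ extreme points it runs in time $\mathcal O(v^k(\mathrm{poly}+v\log v))$, where poly is a polynomial in the input size [3, Theorem 7]. The factor $v^k$ is the upper bound theorem applied to the intermediate polyhedra.

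A main application in [3] is the spanning tree problem, where $v=\mathcal O(m^{2(d-1)})$ for $m$ edges [9]. The resulting bound is $m^{\mathcal O(d^2)}$. Here the upper bound theorem looks wasteful. The optimal trees depend only on the order of the weighted edge costs, so the upper image has just $\mathcal O(m^{2(d-1)})$ faces of all dimensions. One might therefore expect a better analysis to give $m^{\mathcal O(d)}$. We show that for a range of implementations no such analysis exists.

**Previous Work.** The known running time analyses of the dual algorithm and its relatives give upper bounds [2, 3, 6, 11]. Burton and Özlen [5] showed that Benson's original algorithm can produce $\Omega(n^{\lfloor (d-1)/2\rfloor})$ useless vertices on linear programs with $n$ variables.

Closest to our results are the lower bounds for incremental convex hull algorithms by Avis, Bremner and Seidel [1] and by Bremner [4]. In Bremner's examples, an intermediate hull is much larger than the final one for every insertion order. In this respect his theorem is stronger than ours. However, the input there is an explicit list of points, so every intermediate hull has size at most the input size to the power $k$, up to a constant factor. Moreover, his blow-up occurs when one point is missing. For spanning trees this can give only $m^{\mathcal O(d)}$ facets, because an extreme point has $\mathcal O(m^2)$ neighbors.

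We use two known ideas. First, polygons placed in independent directions span a polytope with many facets (cf. [1, 4]). Second, a Minkowski sum can contain far more points in convex position than it has vertices (cf. [8]). Our task is to make the algorithm collect such a configuration, and nothing that hides it.

**Our Contributions.** The algorithm in [3] leaves open which vertex is treated next. The *gap* of a vertex is the amount by which the optimum for its weight vector beats the best point found so far. Among the vertices of positive gap, one may select, with ties broken arbitrarily:

- **(R1)** one of largest gap, as in sandwich algorithms [12];
- **(R2)** the one with the lexicographically smallest weight vector;
- **(R3)** always a highest one, or always a lowest one;
- **(R4)** one that minimizes a fixed continuous function of the weight vector, where the function has a unique maximizer on the weight simplex.

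Rule (R4) includes every sweep of the weight simplex in a generic direction. In the *unconstrained problem*, every subset of $m$ items is feasible.

**Theorem 1.** *Fix $d\ge4$ and one of the rules (R1)–(R4). For infinitely many $m$, there is an unconstrained instance with $m$ items and integer costs of $\mathcal O(\log m)$ bits on which the dual Benson algorithm builds an intermediate polyhedron with $\Omega(m^{(d-2)k})$ vertices. This holds for every exact weighted-sum oracle, including the lexicographic one. The same is true for the spanning tree, shortest path and assignment problems on graphs with $\mathcal O(m)$ edges.*

The upper images of these instances have $\mathcal O(m^{d-1})$ faces. With six objectives, for example, the algorithm handles $\Omega(m^{12})$ vertices on its way to a polyhedron with $\mathcal O(m^5)$ faces. For the unconstrained problem, Lemma 3 gives the upper bound $\mathcal O(m^{(d-1)k})$. Hence the worst-case exponent under each of these rules is $d^2/2-\mathcal O(d)$.

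Two common implementations ignore the position of a vertex. The *queue rule* selects an oldest vertex of positive gap. The *no-break variant* of Hamel, Löhne and Rudloff [10] calls the oracle at all vertices before it updates the polyhedron.

**Theorem 2.** *Fix $d\ge8$ and let $c_d:=\frac12\lfloor (k-1)^2/4\rfloor=d^2/32-\mathcal O(d)$. For infinitely many $m$, there are spanning tree, shortest path and assignment instances with $\mathcal O(m)$ edges and integer costs of $\mathcal O(\log m)$ bits with the following property. Under the queue rule, and in the no-break variant, the lexicographic dual Benson algorithm builds an intermediate polyhedron with $\Omega(m^{c_d})$ vertices.*

In all these implementations, the worst-case running time of the lexicographic algorithm on spanning trees is therefore $m^{\Theta(d^2)}$. A faster vertex enumeration routine cannot change this. In contrast, one greedy run for each possible order of the weighted edge costs solves the problem in time $m^{\mathcal O(d)}$. Whether another rule, such as random selection, attains $m^{\mathcal O(d)}$ remains open.

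Sec. 2 provides a criterion for an intermediate polyhedron to have many vertices. We prove Theorem 1 in Sec. 3 and Theorem 2 in Sec. 4.

## 2 Theoretical Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector. The weight simplex is $W:=\{\lambda\in\mathbb R^d\mid\lambda\ge0,\ \mathbf 1^T\lambda=1\}$. Hidden constants may depend on $d$ and on the selection rule.

**Instances.** It is convenient to maximize profits. Each of our instances consists of *bundles*, which are finite sets of profit vectors. A solution takes one vector from each bundle and earns their sum. An item of profit $p$ in the unconstrained problem is the bundle $\{0,p\}$.

To obtain a spanning tree or shortest path instance, take a path with one link per bundle. Replace each link by parallel edges, one of cost $C\mathbf 1-p$ for each $p$ in the bundle, where $C$ makes all costs positive.

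For the assignment problem, represent a bundle $\{p_1,\dots,p_s\}$ by $s$ rows and $s$ columns. One row is joined to each column $i$ at cost $C\mathbf 1-p_i$. The $i$-th of the other rows is joined to columns $i$ and $i+1$ at cost zero. Each choice for the first row extends to exactly one perfect matching.

These translations preserve the weight vectors and the gaps of all vertices. Denominators are cleared by scaling all objectives by one common factor.

**The Algorithm.** For a finite nonempty set $S\subseteq\mathbb R^d$, let
$$L(S):=\{(\lambda,\zeta)\in W\times\mathbb R\mid \zeta\ge\lambda^Tp\text{ for all }p\in S\}.$$
Up to a shift and a reflection of the last coordinate, this is the intermediate polyhedron of [3]. We identify a vertex with its weight $\lambda$ and call $\lambda^Tp$ the *value* of $p$.

Initially, $S$ consists of an optimal point for the first objective. The algorithm repeatedly selects a vertex of $L(S)$ of positive gap and adds an optimal point for that weight to $S$. We call this step a *cut*. Oracle calls at vertices of gap zero change nothing, so we ignore them.

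We will use the following fact.

**(F)** If the profit $p$ of a solution beats all points of $S$ by at least $\Delta$ at some weight in a face of $W$, then $L(S)$ has a vertex of gap at least $\Delta$ in that face.

Indeed, over that face the linear function $\lambda^Tp-\zeta$ attains its maximum at a vertex.

**Lemma 3.** *For every oracle and selection rule, each intermediate polyhedron has $\mathcal O(m^{(d-1)k})$ vertices for the unconstrained problem and $\mathcal O(m^{2(d-1)k})$ vertices for the spanning tree problem.*

*Proof.* Consider the $m$ hyperplanes on which an item has value zero, or the $\binom m2$ hyperplanes on which two edges have equal value. They divide $W$ into $\mathcal O(m^{d-1})$ or $\mathcal O(m^{2(d-1)})$ relatively open cells, respectively. The set of optimal solutions is constant on each cell, so each cell receives at most one cut. A polyhedron of dimension $d$ with $f$ facets has $\mathcal O(f^k)$ vertices [14]. ∎

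The hyperplane arrangements in this proof are standard; see [9, 13].

**A Criterion for Many Vertices.** We state the criterion for $D\ge2$ objectives. Let $q:=\lfloor D/2\rfloor$, $q':=\lceil D/2\rceil$ and $\Gamma\ge1$. Consider the box
$$Q:=[0,\Gamma]^q\times[-3\Gamma^2,3\Gamma^2]^{q'-1}\subseteq\mathbb R^{D-1}$$
with coordinates $x=(\xi_1,\dots,\xi_q,\mu_1,\dots,\mu_{q'-1})$, and put $\mu_{q'}:=0$. Let $x\mapsto\lambda(x)$ be an affine bijection from $\mathbb R^{D-1}$ onto a hyperplane of $\mathbb R^D$ that misses the origin, with $\lambda(x)\ge0$ on $Q$.

**Lemma 4.** *Let $S\subseteq\mathbb R^D$ be finite, let $\psi$ be an affine function, and let $\mathcal X_1,\dots,\mathcal X_q\subseteq[0,\Gamma]$ be sets of at least $N\ge3$ integers each. Suppose that the following conditions hold on all of $Q$.*

1. *For each $j\in[q]$ and $X\in\mathcal X_j$, a point $p_{j,X}\in S$ has value $\psi(x)+\mu_j+2X\xi_j-X^2$ at $\lambda(x)$, up to an error of at most $1/10$.*
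2. *If $D$ is odd, a further point $p_{q',0}\in S$ has value $\psi(x)$, up to the same error.*
3. *No other point of $S$ has maximum value at $\lambda(x)$.*

*Then $L(S)$ has at least $((N-2)/2)^q$ vertices.*

*Proof.* For each $j\in[q]$, choose an element $X_j\in\mathcal X_j$ other than the smallest and the largest. If $D$ is odd, put $X_{q'}:=0$. Let $F$ be the convex set of all $x$ for which $\lambda(x)\ge0$ and all chosen points $p_{j,X_j}$ have maximum value in $S$. We will use the identity $2X\xi-X^2=\xi^2-(X-\xi)^2$.

*The set $F$ meets $Q$.* Fix $\xi_j=X_j$ for $j\in[q]$. Then $p_{j,X_j}$ beats every other $p_{j,X}$. Its value is $\psi+\mu_j+X_j^2+E_j(\mu)$, where $E_j$ is continuous and $|E_j|\le1/10$. The map
$$\mu_j\mapsto X_{q'}^2-X_j^2+E_{q'}(\mu)-E_j(\mu)\qquad(j<q')$$
sends $[-3\Gamma^2,3\Gamma^2]^{q'-1}$ into itself. By Brouwer's theorem it has a fixed point, and there the chosen points have equal values.

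*The set $F$ avoids the boundary of $Q$.* On $F\cap Q$, the coordinate $\xi_j$ lies strictly between the two neighbors of $X_j$ in $\mathcal X_j$, since otherwise one of them would be better. Equality of the values then gives $|\mu_j|\le2\Gamma^2+1/5$.

By convexity, $F$ is a nonempty polytope inside $Q$. Its image $\lambda(F)$ is a hyperplane section of the cone of weights of a face of $L(S)$. So any vertex of $F$ gives, after normalization, a vertex of $L(S)$.

Finally, among three distinct integers, two lie on the same side of $\xi_j$, and their squared distances from $\xi_j$ differ by at least $1$. Thus, at any point of $Q$ and for each $j$, at most two points $p_{j,X}$ have maximum value. Each vertex is therefore obtained from at most $2^q$ choices. ∎

## 3 Greedy and Sweep Rules

Rules (R1)–(R4) can all be made to postpone a small neighborhood of one weight $\lambda^*$. We build items whose values nearly vanish at $\lambda^*$. Away from $\lambda^*$, the algorithm has to find $k$ grids of $n^{d-2}$ solutions each. Near $\lambda^*$, a tiny component of the profits, which we call the height, becomes decisive. Seen from there, each grid is a parabola and all other solutions found are invisible. Lemma 4 then applies.

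**Coordinates.** In this section we number the objectives $0,\dots,d-1$. Any of them may play the role of objective $0$. Fix a rational point $\lambda^*$ in the relative interior of $W$, and put
$$\omega:=(\lambda_1^*,\dots,\lambda^*_{d-1})/\lambda_0^*,\qquad u(\lambda):=(\lambda_1,\dots,\lambda_{d-1})-\lambda_0\omega.$$
Since $\mathbf 1^Tu(\lambda)=1-\lambda_0/\lambda_0^*$ on $W$, the map $u$ is injective on $W$. It vanishes at $\lambda^*$.

An item is given by a *base vector* $g\in\mathbb R^{d-1}$ and a *height* $h$. Its profit is $(\varepsilon h-\omega^Tg,\ g)$, so its value at $\lambda$ is
$$u(\lambda)^Tg+\varepsilon\lambda_0h.\tag{1}$$
The base vector and the height of a solution are the sums over its items. A weight $\lambda\in W$ is *near* if $\|u(\lambda)\|_1<\delta$, and *far* otherwise.

Let $n$ be a large integer. We use four parameters
$$\eta=n^{-c_1},\qquad M=n^{c_2},\qquad\delta=n^{-c_3},\qquad\varepsilon=n^{-c_4}.$$
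The integer constants $c_1,\dots,c_4$ are chosen in this order, each sufficiently large in terms of the preceding ones. Base vectors will depend only on $n$ and $\eta$, and heights only on $n$ and $M$.

**Numbering a Grid.** Let $r:=d-2$ and $T:=\{2,4,\dots,2n\}^r$. Let $\mathcal A\subseteq\{0,1\}^r$ consist of the vectors with one or two ones, and let $K:=|\mathcal A|$. Define $b\in\mathbb Z^r$ by $b_l:=(4rn)^{l-1}$, and set
$$X(t):=\sum_{a\in\mathcal A}(a^Tb)(a^Tt)=\sum_{l=1}^r b_l\bigl((r-1)t_l+\mathbf 1^Tt\bigr).$$
For $t\in T$, the numbers $(r-1)t_l+\mathbf 1^Tt$ are the digits of $X(t)$ in base $4rn$. They determine $t$ because $r\ge2$. So $X$ takes $n^r$ distinct positive integer values on $T$. Let $\Gamma=n^{\mathcal O(1)}$ be the largest.

Since $2t_lt_{l'}=(t_l+t_{l'})^2-t_l^2-t_{l'}^2$, there are integers $\gamma_a$ of magnitude $n^{\mathcal O(1)}$ with
$$X(t)^2=\sum_{a\in\mathcal A}\gamma_a(a^Tt)^2.\tag{2}$$

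**The Items.** Let $k':=\lceil d/2\rceil$. In $\mathbb R^{d-1}$, define
$$\ell_j:=e_j-\tfrac34\mathbf 1\quad(j\in[k']),\qquad o_j:=2e_j-\mathbf 1-e_{k+j}\quad(j\in[k]).$$
If $d$ is even, we read $e_{2k}$ as $0$. If $d$ is odd, we also put $o_{k+1}:=\ell_{k+1}$. For $j\in[k]$, list the elements of $[d-1]\setminus\{j\}$ as $j_1,\dots,j_r$. Let $\beta(i):=1$ if $i$ is even and positive, and $\beta(i):=0$ otherwise. There are three kinds of items.

- *Offset item* $j\in[k']$ has base vector $o_j$. Its height is $0$ for $j\le k$ and $KM$ for $j=k+1$.
- *Grid item* $(j,a,i)$, for $j\in[k]$, $a\in\mathcal A$ and $i\in[2n\,\mathbf 1^Ta+1]$, has
$$g=(a^Tb)\,\ell_j+\eta\Bigl(n^2\sum_{l=1}^r a_l(e_{j_l}-e_{j_r})-(i-\tfrac12)\mathbf 1\Bigr),$$
$$h=M\bigl(\beta(i)-\beta(i-1)\bigr)-\gamma_a(2i-1).$$
- *Guard* $i\in[d-1]$ has base vector $-e_i$. Its height is minus the sum of the absolute heights of all offset and grid items.

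There are $m=\Theta(n)$ items, and the scaled profits have $\mathcal O(\log n)$ bits. For $\mathbf 1^Tu=1$, the base vector of grid item $(j,a,i)$ satisfies
$$u^Tg=\eta\bigl(a^Ts^j(u)-i+\tfrac12\bigr),\quad\text{where}\quad s^j_l(u):=\frac{b_l\,\ell_j^Tu}{\eta}+n^2(u_{j_l}-u_{j_r}).\tag{3}$$
The heights of the items $(j,a,1),\dots,(j,a,i)$ add up to
$$M\beta(i)-\gamma_ai^2.\tag{4}$$

For $j\in[k]$ and $t\in T$, the *marked solution* $(j,t)$ consists of offset item $j$ and all grid items $(j,a,i)$ with $i\le a^Tt$. By (2) and (4), it has
$$\text{base vector }\ o_j+X(t)\ell_j+\mathcal O(\eta n^3)\qquad\text{and height }\ KM-X(t)^2.\tag{5}$$
If $d$ is odd, the solution consisting of offset item $k+1$ alone is also marked. A solution is *low* if its height is at most $(K-\frac12)M$. Every solution that contains a guard is low.

**What the Algorithm Finds.** We first show that cuts at far weights are harmless, however the oracle breaks ties.

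**Lemma 5.** *Every optimal solution for a far weight is marked or low.*

*Proof.* Consider an optimal solution for a far weight $\lambda$, and suppose that it is not low. Let $u:=u(\lambda)$, and let $E$ be $\varepsilon$ times the largest absolute height of an item. By (1), the solution contains every item with $u^Tg>E$ and no item with $u^Tg<-E$.

It contains no guard, so $u_i\ge-E$ for all $i$. As $\varepsilon$ is small, $\mathbf 1^Tu\ge\delta-2dE\ge\delta/2$. Rescale $u$ so that $\mathbf 1^Tu=1$. Taking $E\le\delta\eta/20$, we obtain $u_i\ge-\eta/10$ for all $i$. Moreover, the solution contains every item with $u^Tg>\eta/10$ and none with $u^Tg<-\eta/10$.

If $u_j\le0.7$, then $\ell_j^Tu\le-0.05$. For $j\le k$ this excludes all grid items $(j,a,i)$, and for $j=k+1\le k'$ it excludes offset item $k+1$. A solution of height zero is low, so $u_j>0.7$ for some $j\in[k']$. All other coordinates of $u$ are then below $0.31$. This excludes all offset and grid items whose index differs from $j$. If $j=k+1$, the solution is thus marked.

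Let $j\le k$. Then $o_j^Tu>1.4-1-0.31$, so offset item $j$ is chosen. By (3), for each $a$ the chosen items $(j,a,i)$ are exactly those with $i\le i_a$, for some $i_a\ge0$. Since $M$ is large and the solution is not low, (4) forces $\beta(i_a)=1$ for every $a$.

In particular, $i_a$ is neither $0$ nor the last index, which is odd. Applying (3) to the items $i_a$ and $i_a+1$ gives
$$|i_a-a^Ts^j(u)|\le0.6.$$
Put $t_l:=i_{e_l}$, so that $t\in T$. For $a=e_l+e_{l'}$, the even integer $i_a-t_l-t_{l'}$ has absolute value at most $1.8$ and is therefore zero. Hence the solution is the marked solution $(j,t)$. ∎

Next, the algorithm cannot finish the facet $\lambda_0=0$ without finding every marked solution.

**Lemma 6.** *If $S$ lacks the profit of a marked solution, then $L(S)$ has a vertex with $\lambda_0=0$ and gap at least $\eta/2$.*

*Proof.* For the marked solution $(j,t)$, solve $s^j(u)=t$ and $\mathbf 1^Tu=1$. By (3), this means
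$$u_j=\tfrac34+\eta t_r/b_r,\qquad u_{j_l}-u_{j_r}=(t_l-t_rb_l/b_r)/n^2=\mathcal O(1/n).$$
So $u_j=3/4+o(1)$, and all other coordinates are $1/(4r)+o(1)$. For the additional marked solution in odd dimension, take $u_{k+1}=0.9$ and share the remaining $0.1$ equally among the other coordinates.

In both cases $\lambda=(0,u)$ lies in $W$. At this weight, every item of the marked solution has value at least $\eta/2$, and every other item has value at most $-\eta/2$. For the grid items with index $j$ this is (3). For all other items it holds with a constant margin. Every other solution is thus worse by at least $\eta/2$, and (F) applies. ∎

**Lemma 7.** *Suppose that $S$ consists of the profits of all marked solutions and of some low solutions. Then $L(S)$ has $\Omega(n^{rk})$ vertices.*

*Proof.* We use Lemma 4 with $D=d$. Consider the linear map that sends $u\in\mathbb R^{d-1}$ to the vector $x$ with
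$$\xi_j=\ell_j^Tu/2\quad(j\le k),\qquad\mu_j=(o_j-o_{k'})^Tu\quad(j<k').$$
To see that it is bijective, let $u$ be in its kernel and put $\sigma:=\mathbf 1^Tu$. Then $u_j=3\sigma/4$ for $j\le k$. If $d$ is even, the remaining coordinates vanish, so $\sigma=3k\sigma/4$. If $d$ is odd, they all equal $5\sigma/8$, so $\sigma=11k\sigma/8$. In both cases $\sigma=0$ and $u=0$.

Write $u_x$ for the preimage of $x$. Its norm is $\mathcal O(\Gamma^2)$ on $Q$. Put
$$\lambda(x):=(1/\varepsilon,\ \omega/\varepsilon+u_x).$$
This vector is positive on $Q$ because $\varepsilon$ is small. At $\lambda(x)$, a solution with base vector $g$ and height $h$ has value $u_x^Tg+h$.

Let $\psi(x):=KM+o_{k'}^Tu_x$. By (5), the marked solution $(j,t)$ has value
$$\psi(x)+\mu_j+2X(t)\xi_j-X(t)^2+\mathcal O(\eta n^3\Gamma^2).$$
The error is at most $1/10$ by the choice of $\eta$. If $d$ is odd, the additional marked solution has value $\psi(x)$.

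For every solution, $|u_x^Tg|$ is bounded on $Q$ by a polynomial in $n$ that does not depend on $M$. By the choice of $M$, every low solution is therefore worse than every marked one on $Q$. Lemma 4 applies with $\mathcal X_j=X(T)$ and $N=n^r$. ∎

**Proof of Theorem 1.** We claim that for each rule we can arrange the following: no near vertex is selected as long as some vertex has $\lambda_0=0$ and gap at least $\eta/2$. For (R1)–(R3), let $\lambda^*$ be the barycenter of $W$.

*(R1).* A gap is at most the sum of the absolute values of all items. By (1) and the choice of $\delta$ and $\varepsilon$, this sum is below $\eta/2$ at every near weight.

*(R2).* Let objective $0$ be the one whose weight is compared first. All near weights have $\lambda_0>0$.

*(R3).* Add one item of profit $C(2\cdot\mathbf 1\pm e_0)$. It belongs to every optimal solution, so it only translates the points found. It raises the last coordinate of a vertex by $C(2\pm\lambda_0)$. Near weights have $\lambda_0\ge1/(2d)$. For a large enough $C=n^{\mathcal O(1)}$ and the appropriate sign, all vertices with $\lambda_0=0$ thus precede all near vertices.

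*(R4).* Let $\varphi$ be the function. Let objective $0$ be one that has positive weight at the maximizer of $\varphi$. Choose $\lambda^*$ so close to this maximizer that $\varphi(\lambda^*)$ exceeds the maximum of $\varphi$ on the facet $\lambda_0=0$. For large $n$, the same holds for all near weights.

This proves the claim. The first oracle call is made at a corner of $W$, which is far. By Lemma 6 and the claim, the algorithm continues, and cuts only at far weights, until it has found all marked solutions. By Lemma 5, every other solution found up to then is low. Lemma 7 gives $\Omega(n^{rk})=\Omega(m^{(d-2)k})$ vertices at that moment. The translations of Sec. 2 cover the other three problems. ∎

## 4 The Queue Rule

A queue reaches the vertices near $\lambda^*$ soon after they appear, so we need a different construction. We let the algorithm build a product of polygons by bisection. This product has few facets and many vertices, and its vertices reveal all marked solutions in a single round.

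**Rounds.** A *round* starts with a polyhedron $L(S)$ and ends when all of its vertices of positive gap have been cut off. Under the queue rule, all cuts of a round are made at vertices of $L(S)$, since these are older than any vertex created during the round. An iteration of the no-break variant has the same two properties: it queries only vertices of $L(S)$, and it removes all those of positive gap. We use nothing else about the selection.

**The Instance.** Let $\kappa:=\lceil(k-1)/2\rceil\ge2$ and $q:=\lfloor(k-1)/2\rfloor\ge1$. The first $2(\kappa+1)$ objectives form *blocks* $0,\dots,\kappa$ of two objectives each. The last $D:=2q$ objectives form the *tail*. If $d$ is odd, the one remaining objective is identically zero. For $s,\tau\in[0,1]$, let $\pi(s):=(1-s^2,\,2s-s^2)$. Then
$$(1-\tau,\tau)^T\pi(s)=1-\tau+\tau^2-(s-\tau)^2.\tag{6}$$
So in direction $(1-\tau,\tau)$, the best points are those with $s$ nearest to $\tau$.

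Let $n=2^\nu$ be large, let $n_1=\dots=n_\kappa=n$, and let $n_0\ge5q(\kappa+1)$ be a constant power of two. We use the following vectors, padded with zeros.

- The *block points* are $\pi(i/n_l)$ in block $l$, for $0\le i\le n_l$.
- The *shield points* are $\pi(s)-\pi(0)$ in the last two objectives, for $s=1,\frac12,\dots,2^{-\nu-1}$.
- For $i\in[n_l]$, the vector $y_{l,i}$ is the midpoint of $\pi((i-1)/n_l)$ and $\pi(i/n_l)$ in block $l$.
- The vector $z$ equals $\pi(1/2)/\alpha$ in every block. The number $\alpha\in(\kappa+0.8,\kappa+0.9)$ is fixed below.

For $I=(i_0,\dots,i_\kappa)\in[n_0]\times[n]^\kappa$, let $j\in[q]$ be congruent to $i_0$ modulo $q$, and let $X:=\sum_{l=1}^\kappa n^{l-1}(i_l-1)$. On the box $Q$ of Lemma 4, with $\Gamma=n^\kappa$, put
$$f_I(x):=\mu_j+2X\xi_j-X^2.$$
This expression is quadratic in $i_1,\dots,i_\kappa$. It is therefore the average, over the pairs $1\le l<l'\le\kappa$, of affine functions $c^Tx+h$ whose coefficients depend only on $l,l',i_0,i_l,i_{l'}$. These coefficients are integers of magnitude $n^{\mathcal O(1)}$.

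There is one bundle for each pair $1\le l<l'\le\kappa$. It contains all block points, all shield points, and one *option* for each triple $(i_0,i_l,i_{l'})$. The *core* of this option is $y:=(y_{0,i_0}+y_{l,i_l}+y_{l',i_{l'}})/3$. Its profit is
$$(1-\theta)y+\theta z\ \text{ in the blocks},\qquad\varepsilon\,(c-C\mathbf 1,\ h-R\,\mathbf 1^Tc+C')\ \text{ in the tail}.$$
Here $R:=3\Gamma^2+4n$, and $C=n^{\mathcal O(1)}$ makes every vector $c-C\mathbf 1$ negative. At the tail weight $\lambda(x):=(R\mathbf 1+x,1)/\varepsilon$, the option has value
$$\psi(x)+c^Tx+h,\qquad\text{where }\psi(x):=C'-C\,\mathbf 1^T(R\mathbf 1+x).$$
We take $C'=n^{\mathcal O(1)}$ so large that all these values are positive on $Q$.

The bundles contain $m=\Theta(n^2)$ vectors in total. By scaling, we may let a solution earn the average of its vectors. The *marked solution* $I$ takes from each bundle the option that agrees with $I$. Its value at $\lambda(x)$ is $\psi(x)+f_I(x)$.

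**The Intermediate Polyhedra.** For $\rho\in[\nu+1]$, let $S_\rho$ consist of the block points $\pi(s)$ with $2^{\rho-1}s\in\mathbb Z$ and the shield points with $s\ge2^{1-\rho}$. Every unit vector of a block belongs to $S_\rho$, so $\zeta\ge0$ on $L(S_\rho)$.

Up to scaling, the vertices of $L(S_\rho)$ with $\zeta>0$ are the nonzero vertices of
$$\{w\ge0\mid w^Tp\le1\text{ for all }p\in S_\rho\},$$
and those with $\zeta=0$ are its extreme directions. This polyhedron is a Cartesian product. By (6), there are three types of vertices.

- **Type A.** In each block, $w$ is zero or a multiple of $(1-\tau,\tau)$, scaled so that the best point of $S_\rho$ in this block has value $1$. Here $\tau$ is $0$, $1$, or the midpoint of two consecutive parameters $s$ present in the block. The same holds in the last two objectives with respect to the shield points, except that $\tau\neq0$. All other coordinates are zero.
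- **Type B.** The weight $(1-\tau,\tau)$ in the last two objectives, with $\tau=2^{-\rho}$.
- **Type C.** The unit vectors outside the blocks, except for the last one.

We call a block *open* at a vertex of type A if its $\tau$ is a midpoint and $\pi(\tau)$ is a point of that block.

There are $n^{\mathcal O(1)}$ vertices in total. So we can choose $\alpha$ with $\mathcal O(\log n)$ bits such that $w^Tz\ne1$ at each vertex of type A.

At all these vertices, the values of block points, shield points, cores, averages of cores and $z$ are rationals with $\mathcal O(\log n)$ bits. Unequal values thus differ by at least $n^{-\mathcal O(1)}$. Take $\theta$, and then $\varepsilon$, to be sufficiently small powers of $1/n$. Then every strict comparison that holds for cores also holds for the corresponding options and marked solutions. Moreover, at a vertex of type A, an option whose core has value $1$ has value above $1$ if $w^Tz>1$, and below $1$ otherwise. The scaled profits have $\mathcal O(\log n)$ bits.

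**Lemma 8.** *With the lexicographic oracle, and with rounds counted from $0$, round $\rho$ starts with $S=S_\rho$ for every $\rho\in[\nu+1]$. Round $\nu+1$ adds only marked solutions and at most one shield point. For each residue of $i_0$ modulo $q$, it adds marked solutions with $\Omega(n^\kappa)$ different values of $X$.*

*Proof.* The initial point is $e_1$, and the vertices in round $0$ are the corners of $W$. A corner in a block yields the corresponding unit vector. The last corner yields the shield point with $s=1$. The remaining corners have gap zero. Each new point cuts off only its own corner, so round $1$ starts with $S_1$.

Now suppose that round $\rho$ starts with $S_\rho$. Vertices of type C have gap zero, because no profit is positive in these coordinates. At the vertex of type B, the unique optimum in every bundle is the shield point with $s=2^{-\rho}$. By (6), this point cuts off no vertex of type A. For a vertex $w$ of type A there are two cases.

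*Some block is open.* Then the best block point has a value $V>1$. Each $y_{l,i}$ has value below $V$: an open block has a unique best point, and the points of the other blocks have value at most $1$. So no option is optimal, and all bundles have the same optimal vectors. The lexicographic optimum of a sum is the sum of the lexicographic optima. The oracle therefore takes the same vector from every bundle and returns a block point in $S_{\rho+1}\setminus S_\rho$.

*No block is open.* Then all block points, shield points and cores have value at most $1$. If $w^Tz<1$, the gap is zero. In a block where $w$ is zero or $\tau\in\{0,1\}$, the value of $\pi(1/2)$ is at most $3/4$. Since $\alpha>\kappa+3/4$, the inequality $w^Tz>1$ requires every block to be at a midpoint. As no block is open, this means that $\rho=\nu+1$ and that block $l$ has $\tau=(i_l-\frac12)/n_l$ for some tuple $I$. In each bundle, only the option that agrees with $I$ has a core of value $1$. So the oracle returns the marked solution $I$.

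Let $\rho\le\nu$. Then all points added in the round belong to $S_{\rho+1}$. For each block point $\pi(\tau)\in S_{\rho+1}\setminus S_\rho$, consider the vertex with parameter $\tau$ in that block and zeros elsewhere. By (6), it is cut off by this point and by no other point of $S_{\rho+1}$. Likewise, only the new shield point cuts off the vertex of type B. Hence the round ends with $S_{\rho+1}$.

In round $\nu+1$ no block is open, so only marked solutions and at most one shield point are added. The average core of the marked solution $I$ gives positive weight to $y_{l,i_l}$ for every $l$. It thus has value below $1$ at every vertex that belongs to a tuple $I'\ne I$. Consequently, the round adds every marked solution whose vertices satisfy $w^Tz>1$.

Put $\chi:=1/(5(\kappa+1))$, and suppose that every block has $|\tau-\frac12|\le\chi$. By (6),
$$\alpha\,w^Tz\ge(\kappa+1)\bigl(1-\tfrac43\chi^2\bigr)>\kappa+0.9>\alpha.$$
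This range contains $q$ consecutive values of $i_0$ and $\Omega(n)$ values of each other index. ∎

**Proof of Theorem 2.** Let $S$ be the set of points found by the end of round $\nu+1$, and let $\bar S$ be its projection onto the tail. Then $L(\bar S)$ is a face of $L(S)$.

Consider the weights $\lambda(x)$ with $x\in Q$. The block points have value zero. The shield points have negative value, since $s\ge1/(2n)$ and all entries of $R\mathbf 1+x$ are at least $4n$. The marked solution $I$ has the positive value $\psi(x)+f_I(x)$. Marked solutions with the same $j$ and $X$ have the same value on all of $Q$, and hence the same projection.

By Lemma 8, the set $\bar S$ thus satisfies the conditions of Lemma 4 with $D=2q$ and $N=\Omega(n^\kappa)$. So $L(S)$ has $\Omega(n^{\kappa q})=\Omega(m^{\kappa q/2})$ vertices, and $\kappa q=\lfloor(k-1)^2/4\rfloor$. The translations of Sec. 2 give the three types of instances. ∎
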